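# Arbitrarily small structural error gives no polynomial speed-up over gradient descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi, Gong, and Li explain non-convex training through two quantities: the local gradient norm, which SGD reduces, and the structural error, which the architecture controls. Even when the structural error is negligible, their guarantee needs on the order of $N$ steps to halve the loss, where $N$ is the smoothness constant. We show that this rate is essentially unimprovable. For every fixed $\xi>0$, there are smooth models whose structural matrix is within $\xi$ of the identity at **every** parameter value, and on which every randomized algorithm needs $N^{1-o(1)}$ queries to halve the squared loss. This holds even if each query returns derivatives of all orders. In contrast, one gradient step suffices when $\xi=0$. We also determine, up to constants, how small $\xi$ must be for a fixed number of queries to suffice: the critical scale is $1/\log^2N$.

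## 1. Introduction

A common explanation for the success of gradient methods in deep learning is that the Jacobian of an over-parameterized model is well conditioned. Qi, Gong, and Li (2024) develop this idea through the structural matrix $A_x=\nabla_\theta f_\theta(x)^\top\nabla_\theta f_\theta(x)$. Their Theorem 1 bounds the loss above and below by the local gradient norm, with factors given by the extreme eigenvalues of $A_x$. Their Theorem 2 bounds the number of SGD steps needed to reduce the local gradient norm. They then study architectural choices that reduce the structural error, a weighted sum of the logarithms of these eigenvalues.

Suppose this program succeeds almost perfectly, so that $A_x$ is nearly the identity throughout parameter space. The two bounds of their Theorem 1 then nearly coincide. Their step count, however, remains proportional to the smoothness constant $N$.

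There is good reason to suspect that this is an artifact of the analysis. If $A_x=I$ exactly, gradient flow lines are straight, and one long step halves the loss whatever the value of $N$. One might therefore expect a complexity of $N^{a(\xi)}$ with $a(\xi)\to0$ as $\xi\to0$. We show that the exponent instead jumps from $0$ to $1$.

**Contributions.** Let $Q(\xi,N)$ be the number of queries needed to halve the loss when $\|A_x-I\|\le\xi$ everywhere.

- For every fixed $\xi>0$, we prove $Q(\xi,N)\ge N^{1-O(1/\log\log N)}$ (Theorem 1). Gradient descent gives $Q(\xi,N)=O(N)$.
- As a consequence, finding a gradient of norm at most $0.999$ on a $1$-Lipschitz, $N$-smooth function with unit initial gap requires $N^{1-o(1)}$ queries (Corollary 1).
- One gradient step suffices if $\xi\le c/\log^2N$ (Theorem 2), and no fixed number of queries suffices if $\xi\log^2N\to\infty$ (Theorem 3).

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 builds the hard functions, Section 5 states the main results, and Section 6 concludes. Appendix A records a standard concentration bound, and Appendix B contains the proofs.

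## 2. Related Work

### 2.1 Conditioning of the Tangent Kernel

A lower bound on the tangent kernel yields the Polyak–Łojasiewicz (PŁ) inequality, and hence linear convergence of gradient descent (Polyak, 1963; Oymak & Soltanolkotabi, 2019; Liu, Zhu, & Belkin, 2022). The resulting rates depend on a smoothness constant, or assume that the Jacobian itself changes little. We ask what two-sided spectral control achieves without the latter assumption.

### 2.2 Oracle Lower Bounds

Carmon, Duchi, Hinder, and Sidford (2020) proved that gradient descent is optimal for finding stationary points of smooth functions. On their instance of length $T$, the gradient bound exceeds the target accuracy by a factor of order $\sqrt T$.

The closest result to ours is by Yue, Fang, and Lin (2023). They proved that gradient descent is optimal among deterministic first-order methods under the PŁ inequality. On their instance, the ratio of squared gradient norm to suboptimality varies by a factor comparable to the condition number. In our instances, it varies by a factor arbitrarily close to $1$.

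Later lower bounds treat generalized PŁ conditions (Masiha, Kiyavash, & Thiran, 2026), Gauss–Newton-type methods (Yudin & Gasnikov, 2026), and Goldstein stationarity (Kornowski & Shamir, 2022; Kornowski, 2026). To our knowledge, none covers the nearly isometric regime.

We borrow zero-chains and their concealment by a random rotation from Nemirovski and Yudin (1983), Woodworth and Srebro (2016), and Carmon et al. (2020). Our treatment of unbounded queries adapts the soft projection of Carmon et al.

### 2.3 Near-Isometries

Differentiable functions on $\mathbb R^d$ with constant gradient norm are affine; see Caffarelli and Crandall (2010). Near-isometries, however, can rotate slowly across scales along logarithmic spirals (John, 1961). Our planar twists are variants of these spirals. The new ingredient is the recursion of Section 4.3, which prevents their errors from accumulating while keeping the exponent near $1$.

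## 3. Preliminary

### 3.1 Notations

- Vector norms are Euclidean, and matrix norms are spectral. Smooth means $C^\infty$, and $N$-smooth means having an $N$-Lipschitz gradient.
- The **defect** of a differentiable scalar function $G$ is $e_G=\|\nabla G\|^2-1$.
- We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- The letters $c$ and $C$ denote positive absolute constants. Subscripts indicate dependence on a parameter.

### 3.2 Basic Setting

**Problem class.** Fix a sample $(x,y)$ and a model that is $C^1$ in $\theta\in\mathbb R^d$. Write $f(\theta)=f_\theta(x)-y$. For $\xi\in[0,1/2]$ and $N\ge2$, the class $\mathcal P(\xi,N)$ consists of all such problems, in any dimension, that satisfy three conditions.

- **Condition 1.** The loss is $\mathcal L(\theta)=\frac12\|f(\theta)\|^2$.
- **Condition 2.** For all $\theta$ and $h$, $\mathcal L(\theta+h)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),h\rangle+\frac N2\|h\|^2$.
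- **Condition 3.** For all $\theta$, $\|A_x-I\|\le\xi$.

The first two are the conditions of Qi et al. with quadratic norm powers and zero relaxation factors, in the form used in their proofs. The third makes every component of their structural error $O(\xi)$, uniformly in $\theta$.

**Query complexity.** A query at $\theta$ returns $f(\theta)$ and all derivatives of $f$ that exist there. An algorithm succeeds if it returns $\hat\theta$ with $\mathcal L(\hat\theta)\le\frac12\mathcal L(0)$. We define $Q(\xi,N)$ as the least number of queries with which a randomized algorithm succeeds with probability at least $1/2$ on every problem in $\mathcal P(\xi,N)$.

**Baseline.** Condition 3 gives $\|\nabla\mathcal L\|^2\ge2(1-\xi)\mathcal L\ge\mathcal L$. The learning rate of Qi et al. is $1/N$ here, so each step multiplies the loss by at most $1-1/(2N)$. Hence
$$Q(\xi,N)\le\lceil2N\rceil.\tag{1}$$

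## 4. Zero-Chains with Nearly Unit Gradient

### 4.1 Definition and Reduction

**Definition 1 (Chain).** Fix a width $\omega\in(0,1]$, and let $H,B\ge1$. Let $F:\mathbb R^n\to\mathbb R$ be smooth, with each coordinate labeled by an element of $\{1,\dots,T+1\}$. Let $\Pi_t$ set to zero all coordinates whose label exceeds $t$. We call $F$ a **$(\xi,H,T,B)$-chain** if:

- **(C1)** $|e_F|\le\xi$ everywhere.
- **(C2)** Near every point where $|F|>H$, the function $F$ equals one of the coordinates.
- **(C3)** For $1\le t\le T$, if $|w_i|<\omega$ for every $i$ with label at least $t$, then $|F(w)|\le H$ and $F(w)=F(\Pi_tw)$.
- **(C4)** $\|\nabla^2F\|\le B$ and $|F(w)-\langle w,\nabla F(w)\rangle|\le BH$ everywhere.

Informally, each query reveals one more label, and the value stays below $H$ for $T$ rounds.

**Lemma 1 (Reduction).** *Let $0<\xi\le1/2$. If a $(\xi/2,H,T,B)$-chain on $\mathbb R^n$ exists, then $Q(\xi,50HB)\ge T$. The hard models are smooth and scalar, satisfy $\|\nabla^2\mathcal L\|\le50HB$, and have $n+O\big((HB/(\xi\omega))^2\log(8nT)\big)$ parameters.*

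The proof is in Appendix B.1. Our task is thus to build chains with small defect for which $T$ is nearly as large as $HB$.

### 4.2 Planar Twists

A twist equals its first argument near the origin and its second argument far away. When chains are substituted into it, an argument of large magnitude has zero defect by (C2). We therefore charge the defect of the twist only to its large arguments.

**Lemma 2 (Twist).** *For each $\eta\in(0,1/2]$ there are $R\ge2$ and functions $g_t(p,q)$, jointly smooth in $t\in[0,1]$ and $(p,q)\in\mathbb R^2$, such that:*

1. *$g_0=q$ everywhere, and $g_1=p$ on $[-2,2]^2$.*
2. *$g_t=q$ near every point with $\|(p,q)\|\ge R$, and $|g_t|\le R$ at all other points. Moreover, $|\partial_tg_t|\le R$.*
3. *$|e_{g_t}|\le\eta\big[(\partial_pg_t)^2\mathbf 1_{|p|>1}+(\partial_qg_t)^2\mathbf 1_{|q|>1}\big]$.*

The proof is in Appendix B.2.

### 4.3 Switches and Amplification

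Consider a function $\Gamma(p,s,z,v)$ with $p,s\in\mathbb R^b$ and $z,v\in\mathbb R$. At a given point, the coordinates $s_k$ and $v$ are always called **free**. The coordinates $p_k$ and $z$ are free when their magnitude exceeds $1$. Let $W$ be the sum of the squared partial derivatives of $\Gamma$ in the free coordinates.

**Lemma 3 (Switch).** *For each $\xi_0\in(0,1/4]$ there are $K\ge2$ and $\omega\in(0,1]$ such that, for every integer $b\ge2$, some smooth $\Gamma$ satisfies:*

- **(S1)** *$|e_\Gamma|\le\xi_0W/4$.*
- **(S2)** *If $\partial_z\Gamma\ne0$, then $W\ge\mu:=(Kb)^{-2}$.*
- **(S3)** *$\Gamma=v$ near every point where $|\Gamma|>Kb$.*
- **(S4)** *Fix $k\le b$. On the set where $|z|,|v|\le1$, and $|p_j|\le1$ and $|s_j|\le\omega$ for all $j\ge k$, the function $\Gamma$ depends only on $p_1,\dots,p_k$, on $s_1,\dots,s_{k-1}$, and on $z$.*
- **(S5)** *$\|\nabla^2\Gamma\|\le Kb^3$ and $|\Gamma(w)-\langle w,\nabla\Gamma(w)\rangle|\le Kb^3$.*

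The proof is in Appendix B.3. It is essential that $K$ does not depend on $b$.

By (S4), there are two routes to the exit coordinate $v$: make $p_1,\dots,p_b$ large one after another, or make $z$ large. By (S2), any gradient in $z$ is accompanied by some gradient in free coordinates, which carry no defect. The second route can therefore be guarded by a chain with a slightly *larger* defect, and such a chain can be much longer.

**Lemma 4 (Amplification).** *Use the constants of Lemma 3, and let $\xi_0\le\xi\le\xi'\le\min\{1,\xi+\xi_0\mu/4\}$. Let $Y_1,\dots,Y_b$ be copies of a $(\xi,H,T,B)$-chain, and let $Z$ be a $(\xi',H,T',B)$-chain, all on disjoint coordinates. With new coordinates $s$ and $v$, the function*
$$F=H\,\Gamma\big(Y_1/H,\dots,Y_b/H,\;s/H,\;Z/H,\;v/H\big)$$
*is a $\big(\xi,\;KbH,\;\min\{bT,T'\},\;2B+2Kb^3\big)$-chain.*

The proof is in Appendix B.4. The recursion on the defect ends at the zero function, which has defect $-1$ and is a chain of every length.

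## 5. Limits of Structural Error Minimization

### 5.1 Fixed Structural Error

**Theorem 1.** *For every $\xi\in(0,1/2]$ there is a constant $C_\xi$ such that, for all sufficiently large $N$,*
$$N^{\,1-C_\xi/\log\log N}\;\le\;Q(\xi,N)\;\le\;\lceil2N\rceil.$$
*The lower bound holds on smooth scalar models with $O_\xi(N^2\log N)$ parameters and $\|\nabla^2\mathcal L\|\le N$.*

The proof is in Appendix B.5.

**Remark 1.** Since $\|\nabla\mathcal L\|^2\ge\mathcal L$, the same lower bound applies to reducing the local gradient norm to $\mathcal L(0)/2$. It extends to any number of outputs, by letting each additional residual be a new parameter. It also extends to datasets consisting of copies of the sample, for which the gradient correlation factor of Qi et al. is $M=0$. The obstruction therefore persists when all of their additive error terms vanish.

**Corollary 1.** *Fix any $\varepsilon\in(0,1)$. Consider $1$-Lipschitz, $N$-smooth functions $G$ with $G(0)-\inf G\le1$. Every randomized algorithm that finds a point with $\|\nabla G\|\le\varepsilon$ with probability at least $1/2$ needs $N^{1-o(1)}$ queries in the worst case.*

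### 5.2 Vanishing Structural Error

The dependence on $N$ disappears if the structural error decreases fast enough.

**Theorem 2.** *If $\xi\le c/\log^2N$, then on every problem in $\mathcal P(\xi,N)$, each gradient step with learning rate $1/2$ at least halves the loss. In particular, $Q(\xi,N)\le1$.*

**Theorem 3.** *For all $\xi\in(0,1/2]$ and $N\ge2$, we have $Q(\xi,N)\ge\lfloor\frac12N^{c\sqrt\xi}\rfloor$.*

The proofs are in Appendices B.6 and B.7. For each fixed budget of at least one query, the largest tolerable $\xi$ is therefore of order $1/\log^2N$. Theorems 1 and 2 also give
$$\lim_{N\to\infty}\frac{\log(1+Q(\xi,N))}{\log N}=\begin{cases}0,&\xi=0,\\[2pt]1,&0<\xi\le1/2.\end{cases}$$

## 6. Conclusion

No fixed positive bound on the structural error allows a polynomial improvement of the step count of Qi et al. A fixed query budget becomes sufficient only at structural error of order $1/\log^2N$.

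Our hard models are constructed functions rather than standard architectures. They show that a polynomially faster guarantee for real networks must use more than a fixed bound on the spectrum of $A_x$. We have not determined the exact size of the $o(1)$ term in Theorem 1, or the exact complexity between the regimes of Theorems 1 and 2.

## Appendix A. Mathematical Background

If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|a\|\le r$, then
$$\Pr\big(|\langle u,a\rangle|\ge\omega\big)\le2\exp\big(-k\omega^2/(2r^2)\big).\tag{2}$$
See Ball (1997, Lemma 2.2).

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Set $r=100HB/\xi$ and $d=n+\lceil2r^2\omega^{-2}\log(8nT)\rceil$. Let $U\in\mathbb R^{d\times n}$ be uniformly random with orthonormal columns. Define
$$\rho(\theta)=\sqrt{1+\|\theta\|^2/r^2},\qquad w=U^\top\theta/\rho,\qquad f(\theta)=\rho\,\big(10H-F(w)\big).$$
Then $\|\theta/\rho\|\le r$, $\|\nabla\rho\|\le1/r$, and $\|\nabla^2\rho\|\le1/(r^2\rho)$.

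*Membership in the class.* Put $E=10H-F(w)+\langle w,\nabla F(w)\rangle$ and $J=U^\top-w\nabla\rho^\top$. Then $|E|\le11HB$ and $\|J\|\le2$. Differentiation gives
$$\nabla f=-U\nabla F+E\nabla\rho,\qquad\nabla^2f=-\rho^{-1}J^\top(\nabla^2F)J+E\nabla^2\rho.\tag{3}$$
Since $\|E\nabla\rho\|\le0.11\xi$ and $|e_F|\le\xi/2$, we get $|e_f|\le\xi$. This is Condition 3.

By (C2), $\nabla^2F=0$ unless $|F|\le H$, and $|F(w)|\le r$ always. Hence
$$\|\nabla^2\mathcal L\|\le\|\nabla f\|^2+|f|\,\|\nabla^2f\|\le\tfrac32+44HB+\frac{(10H+r)\,11HB}{r^2}\le50HB.$$

*Concealment.* Consider an algorithm that makes $T-1$ queries, and fix its random seed. Run it against a modified oracle that answers query $t$ using $F\circ\Pi_t$ in place of $F$. Let $\theta_1,\dots,\theta_T$ be its queries followed by its output.

The point $\theta_t$ depends only on the columns of $U$ with label below $t$. Given those columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By (2) and a union bound, with probability at least $3/4$ we have $|w_i(\theta_t)|<\omega$ for all $t\le T$ and all $i$ with label at least $t$.

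These inequalities define open sets. On this event, (C3) shows that the true and modified models agree near each $\theta_t$, so the true run equals the modified run. Also by (C3), $f(\theta_T)\ge9H$ and $|f(0)|\le11H$. Since $81/121>1/2$, the algorithm fails. Averaging over the seed gives a fixed $U$ on which it fails with probability at least $3/4$. ∎

### B.2 Proof of Lemma 2

Let $\delta>0$ be small. Choose a smooth nonincreasing function $\vartheta$ with $\vartheta=\pi/2$ on $[0,1]$, $\vartheta=0$ on some $[R_0,\infty)$, and $r|\vartheta'(r)|\le\delta$. This is possible because $\int_1^\infty dr/r$ diverges. Set
$$g^0_t(p,q)=p\sin\varphi+q\cos\varphi,\qquad\varphi=t\,\vartheta(\|(p,q)\|).$$
Then $\|\nabla g_t^0-(\sin\varphi,\cos\varphi)\|\le\delta$. We now correct $g_t^0$ near the two axes. All estimates are uniform in $t$, and $\epsilon<1/4$ is small in terms of $\delta$.

Let $h(p)=g_t^0(p,0)$. Where $|h'|\le1/2$, put $\tilde g=h(p)+q\sqrt{1-h'(p)^2}$, and define
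$$\Delta_1=\chi(q/\epsilon)\,\chi(4h'(p))\,(\tilde g-g_t^0),$$
extended by zero elsewhere. Where $|h'|\le1/2$ we have $\partial_qg_t^0(p,0)=\sqrt{1-h'^2}+O(\delta)$. The difference $\tilde g-g_t^0$ vanishes at $q=0$. For $|q|\le2\epsilon$, it therefore has gradient $O(\delta)$ and size $O(\delta\epsilon)$. Thus $\|\nabla\Delta_1\|\le C\delta$.

The correction $\Delta_1$ vanishes if $|p|\le1/2$, if $|p|\ge R_0$, or if $t=0$. Indeed, in each case $g_t^0$ is linear on the relevant part of the strip, with a nonnegative unit gradient. Define $\Delta_2$ by exchanging the roles of $p$ and $q$. The two corrections have disjoint supports.

Let $\bar g=g_t^0+\Delta_1+\Delta_2$, so that $|e_{\bar g}|\le C\delta$. We claim that
$$|e_{\bar g}|\le C\delta\big[(\partial_p\bar g)^2\mathbf 1_{|p|>\epsilon}+(\partial_q\bar g)^2\mathbf 1_{|q|>\epsilon}\big].$$
The defect is zero on $[-\frac12,\frac12]^2$, and the claim is immediate when $|p|,|q|>\epsilon$. By symmetry, it remains to treat $|q|\le\epsilon$ and $|p|>1/2$.

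- If $|h'(p)|>1/4$, then $|\partial_p\bar g|\ge1/5$, which suffices.
- If $|h'(p)|\le1/4$, then $\nabla\bar g=\nabla\tilde g=\big(h'(1+O_\delta(\epsilon)),\sqrt{1-h'^2}\big)$. Hence $|e_{\bar g}|\le\delta(\partial_p\bar g)^2$.

Take $\delta=c\eta$ and $g_t(p,q)=\bar g(\epsilon p,\epsilon q)/\epsilon$. Properties 1 and 3 follow. Since $g_t-q$ has compact support, uniformly in $t$, property 2 holds for large $R$. ∎

### B.3 Proof of Lemma 3

Let $\eta=c\xi_0$ with $c$ small, and take $g_t$ and $R$ from Lemma 2. Below, $C$ depends on neither $\eta$ nor $b$. Set
$$\omega=\eta,\qquad V=bR^2/\eta^2,\qquad\gamma=\eta^2/V,\qquad\ell=R^2/(\eta\gamma).$$

**Step 1: a gentle slope.** Define
$$\Sigma=\gamma\sum_{j=1}^bs_j\big[\chi(s_j/(2\ell))-\chi(p_j)\chi(s_j/\eta)\big],\qquad\nu=\|\nabla\Sigma\|^2.$$
The Hessian of $\Sigma$ is block diagonal with norm at most $C\gamma/\eta$. Direct differentiation gives
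$$|\Sigma|\le4\eta V,\quad\sqrt\nu\le C\eta,\quad|\partial_{p_j}\Sigma|\le C\eta\gamma,\quad\big\|\nabla\sqrt{1-\nu}\big\|\le C\eta\sqrt\nu/V.\tag{4}$$
Both $\partial_{p_j}\Sigma$ and $\partial_{p_j}\nu$ vanish when $|p_j|\le1$. Moreover,
$$\partial_{s_j}\Sigma=\gamma\quad\text{if }|s_j|\le2\ell\text{ and either }|p_j|\ge2\text{ or }|s_j|\ge2\eta.\tag{5}$$

**Step 2: one active twist.** Define
$$\pi_k=\chi(s_k/\ell)\prod_{j<k}\big(1-\chi(s_j/\ell)\big),\qquad\sigma=\sum_k\pi_k=1-\prod_j\big(1-\chi(s_j/\ell)\big),$$
and $\tau_k=\chi(5(1-\pi_k))$. Then set
$$u=g_\sigma(z,v),\qquad\psi=u+\sum_k\big[R\,g_{\tau_k}(p_k/R,u/R)-u\big],$$
$$\Gamma=v+\chi(v/V)\big[\Sigma+\sqrt{1-\nu}\,\psi-v\big].$$

We have $\sum_k\pi_k\le1$, and $\tau_k=0$ when $\pi_k\le3/5$. Near any given point, therefore,
$$\psi=R\,g_{\tau_k}(p_k/R,u/R),$$
where $k$ maximizes $\pi_k$ at that point. By Lemma 2, $|\psi|\le\max\{R^2,|v|\}$, and $\psi=v$ when $|v|>R^2$.

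Next, $|\partial_{s_j}\psi|\le CR^2/\ell=C\eta\gamma$, and this derivative vanishes unless $\ell<|s_j|<2\ell$. By (5),
$$\|\nabla_s\psi\|\le C\eta\sqrt\nu.\tag{6}$$

We also claim that
$$\nu<\gamma^2\quad\Longrightarrow\quad\partial_z\psi=0.\tag{7}$$
If $\nu<\gamma^2$, then by (5) each index $j$ has either $|s_j|>2\ell$, or both $|p_j|<2$ and $|s_j|<2\eta$. If every index is of the first kind, then $\sigma=0$ and $\partial_z\psi=0$. Otherwise, the first index $k$ of the second kind has $\tau_k=1$ and $|p_k|<2$. If $|u|\le R$, the outer twist has zero derivative in $u$. If $|u|>R$, then $u=v$ locally. This proves (7).

**Step 3: (S1) and (S2) for $|v|\le V$.** Let $P$ project onto the free coordinates at the point under consideration. Write
$$\nabla\Gamma=a+\nabla\Sigma+a',$$
where
$$a=\sqrt{1-\nu}\,\nabla_{p,z,v}\psi,\qquad a'=\sqrt{1-\nu}\,\nabla_s\psi+\psi\nabla\sqrt{1-\nu}.$$
Both $\nabla\Sigma$ and $a'$ lie in the range of $P$. By (4) and (6), $\|a'\|\le C\eta\sqrt\nu$.

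Let $(\alpha,\beta)=\nabla g_{\tau_k}(p_k/R,u/R)$. Then
$$\|\nabla_{p,z,v}\psi\|^2-1=(\alpha^2+\beta^2-1)+\beta^2\big((\partial_zu)^2+(\partial_vu)^2-1\big).$$
Apply property 3 of Lemma 2 to both terms, recalling that $u=v$ locally when $|u|>R$. This yields
$$\big|\|a\|^2+\nu-1\big|\le2\eta\|Pa\|^2.\tag{8}$$
In particular, $\|a\|\ge1/2$.

Put $W_0=\|Pa\|^2+\nu$. The vectors $a$ and $\nabla\Sigma$ can overlap only in the coordinate $p_k$, and only if it is free. So $|\langle a,\nabla\Sigma\rangle|\le C\eta\gamma\|Pa\|$ by (4). Suppose $p_k$ is free. Then either $\gamma\le\sqrt\nu$, or (7) gives $Pa=a$ and hence $\gamma\le\|Pa\|$. In all cases,
$$|\langle a,\nabla\Sigma\rangle|\le C\eta W_0.\tag{9}$$

Expanding $\|\nabla\Gamma\|^2$ and $W=\|Pa+\nabla\Sigma+a'\|^2$, and using (8) and (9), we obtain
$$|e_\Gamma|\le C\eta W_0,\qquad W\ge(1-C\eta)W_0\ge W_0/2.$$
This proves (S1). If $\partial_z\Gamma\neq0$, then (7) gives $W\ge\gamma^2/2=\eta^8/(2R^4b^2)$. This is (S2) once $K$ is large in terms of $\eta$.

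**Step 4: (S1) and (S2) for $|v|>V$.** Here
$$\Gamma=v+\chi(v/V)\big[\Sigma+(\sqrt{1-\nu}-1)v\big].$$
By (4), its gradient is within $C\eta$ of the unit vector in direction $v$. The gradient is supported on free coordinates, and $\partial_z\Gamma=0$. Both properties follow.

**Step 5: (S3)–(S5).** We have $\Gamma=v$ for $|v|\ge2V$, and $|\Gamma|\le3V$ otherwise. This gives (S3) for $K\ge3R^2/\eta^2$.

On the set in (S4), the terms of $\Sigma$ with $j\ge k$ vanish together with their gradients. Also $\chi(s_k/\ell)=1$, so $\sigma=1$, $u=z$, and $\tau_j=0$ for $j>k$. The remaining $\tau_j$ depend only on $s_1,\dots,s_{k-1}$. Since $\chi(v/V)=1$, (S4) follows.

Finally, $\Gamma-v$ and each of its partial derivatives of order at most two are bounded by $C_\eta b$. Its derivative in any coordinate vanishes when that coordinate exceeds $4\ell=C_\eta b$ in magnitude. There are $2b+2$ coordinates, so (S5) follows. ∎

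### B.4 Proof of Lemma 4

*(C1).* The inputs use disjoint coordinates, so
$$e_F=e_\Gamma+\sum_k(\partial_{p_k}\Gamma)^2e_{Y_k}+(\partial_z\Gamma)^2e_Z.$$
By (C2), inputs in free positions have zero defect. The squared derivatives of $\Gamma$ in the other positions sum to $1+e_\Gamma-W$. Using (S1),
$$|e_F|\le|e_\Gamma|+\xi(1+e_\Gamma-W)+(\xi'-\xi)(\partial_z\Gamma)^2\le\xi-\frac{\xi_0}2W+\frac{\xi_0\mu}4(\partial_z\Gamma)^2.$$
Property (S1) also implies $\|\nabla\Gamma\|^2\le2$. By (S2), the right-hand side is thus at most $\xi$.

*(C2).* This is (S3).

*(C3).* Let $T^+=\min\{bT,T'\}$. Add $(k-1)T$ to the labels of $Y_k$, and keep the labels of $Z$. Give $s_k$ the label $kT+1$ and $v$ the label $T^++1$. Cap all labels at $T^++1$.

Write $t=(k-1)T+t'\le T^+$ with $1\le t'\le T$, and let $w$ satisfy the hypothesis of (C3). At both $w$ and $\Pi_tw$, we have $|Z|\le H$ and $|Y_j|\le H$ for $j\ge k$. The coordinates $v$ and $s_j$ for $j\ge k$ have magnitude below $\omega$. Both arguments of $\Gamma$ therefore lie in the set of (S4).

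The projection $\Pi_t$ fixes $s_j$ and the coordinates of $Y_j$ for $j<k$. It preserves the values of $Y_k$ and $Z$ by their property (C3). Hence $F(w)=F(\Pi_tw)$. Also $|F(w)|\le KbH$, by (S3) and $|v|<1$.

*(C4).* The map formed by the inputs has a Jacobian of squared norm at most $2$, and their Hessians occupy disjoint blocks. Hence $\|\nabla^2F\|\le2Kb^3+\sqrt2B$. The chain rule and Cauchy–Schwarz also give
$$|F-\langle w,\nabla F\rangle|\le HKb^3+\sqrt{2(b+1)}\,BH\le(2B+2Kb^3)\,KbH.\qquad∎$$

### B.5 Proofs of Theorem 1 and Corollary 1

The upper bound is (1). For the lower bound, apply Lemma 3 with $\xi_0=\xi/2$, and set
$$\xi_i=\min\{1,\xi_0+i\xi_0\mu/4\},\qquad I=\lceil4/(\xi_0\mu)\rceil=O_\xi(b^2).$$
Define $F_{i,j}$ for $0\le i\le I$ and $j\ge0$ as follows.

- For all $j$, let $F_{I,j}$ be the zero function of one variable.
- For $i<I$, let $F_{i,0}$ be a single coordinate with label $1$.
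- For $i<I$ and $j\ge1$, apply Lemma 4 with $b$ copies of $F_{i,j-1}$ and with $Z=F_{i+1,j-1}$.

Let $T_{i,j}=b^{\max\{i+j-I,\,0\}}$, so that $T_{i,j}=\min\{bT_{i,j-1},T_{i+1,j-1}\}$. By induction on $j$, the function $F_{i,j}$ is a
$$\big(\xi_i,\ (Kb)^j,\ T_{i,j},\ 4^jKb^3\big)\text{-chain}$$
on at most $(3b)^j$ coordinates.

Choose $b=\lceil(\log N)^{1/3}\rceil$, and let $j$ be the largest integer with $50Kb^3(4Kb)^j\le N$. Lemma 1, applied to $F_{0,j}$, gives
$$\log Q(\xi,N)\ge(j-I)\log b\ge\frac{\log b}{\log b+\log(4K)}\log N-O_\xi(b^2\log b).$$
Since $K$ depends only on $\xi$, the right-hand side is at least $(1-C_\xi/\log\log N)\log N$. The dimension bound follows from $n\le N$ and $HB\le N$. ∎

For Corollary 1, choose $\xi\le1/2$ with $0<\xi<1-\varepsilon$. Take the chain just constructed with $N/2$ in place of $N$, and its model $f$ from Lemma 1. By (3), $\|\nabla^2f\|\le5B$. Define
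$$G(\theta)=\frac{h\big(f(11H\theta)\big)}{11H\sqrt{1+\xi}},\qquad h(a)=\int_0^a\min\{1,\max\{t,0\}\}\,dt.$$
Then $G$ is nonnegative and $1$-Lipschitz, $G(0)\le1$, and its gradient has Lipschitz constant at most $77HB\le N$. The concealment argument of Appendix B.1 applies unchanged. With probability at least $3/4$, the output has $f\ge9H>1$, and hence
$$\|\nabla G\|\ge\sqrt{(1-\xi)/(1+\xi)}\ge1-\xi>\varepsilon.\qquad∎$$

### B.6 Proof of Theorem 2

The classes increase with $\xi$, so we may assume $\xi>0$. Let $G=\|f\|$. By Condition 3, $G$ is $(1+\xi)$-Lipschitz, and $\|\nabla G\|\ge1-\xi$ wherever $G>0$.

There is nothing to prove at a point of zero loss. By translation and the rescaling $f\mapsto f(\lambda\,\cdot)/\lambda$, we may assume that the step starts at $0$ and that $G(0)=1$. Put $a=\nabla\mathcal L(0)=\nabla G(0)$ and $u=-a/\|a\|$.

Choose $t_0=2^{-k}\in(\xi/N,2\xi/N]$. Since $G\le\frac12+\mathcal L$, Condition 2 gives $G(tu)\le1-(1-2\xi)t$ for $0\le t\le t_0$.

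Let $\theta(t)=tu$ up to time $t_0$. Continue it to time $1/2$ as a solution of $\theta'=-\nabla G/\|\nabla G\|$. A solution exists by Peano's theorem, since $G$ stays positive. This unit-speed curve satisfies
$$G(\theta(t))\le1-(1-2\xi)t,\qquad\text{and hence}\qquad\|\theta(t)\|\ge(1-3\xi)t.$$
Apply the parallelogram law to $\theta(t)/t$ and $(\theta(2t)-\theta(t))/t$, both of which have norm at most $1$. It gives
$$\Big\|\frac{\theta(2t)}{2t}-\frac{\theta(t)}t\Big\|^2\le1-(1-3\xi)^2\le6\xi.$$
Summing over $t=t_0,2t_0,\dots,1/4$ yields $\|2\theta(1/2)-u\|\le k\sqrt{6\xi}$. Since $\|a+u\|\le\xi$, we conclude that
$$G(-a/2)\le\tfrac12+2\xi+\sqrt{6\xi}\,\log_2(N/\xi).$$
This is at most $1/\sqrt2$ when $\xi\le c/\log^2N$ and $c$ is small. ∎

### B.7 Proof of Theorem 3

Fix an integer $T\ge1$, and let $\zeta=c\sqrt\xi$. We first build a twist whose defect is quadratic in its rate of rotation.

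**Step 1: the twist.** Choose $m=\lceil\log(1+\frac\pi2\sqrt T)/\log(1+\zeta)\rceil$, and define $\lambda$ by $\lambda^m=1+\frac\pi2\sqrt T$. Set
$$\varphi_i=\frac{\lambda^i-1}{\sqrt T},\qquad a_i=\varphi_{i+1}-\varphi_i,\qquad n_i=(\sin\varphi_i,\cos\varphi_i),\qquad r_i=4^{m-i}.$$
Then $\varphi_0=0$ and $\varphi_m=\pi/2$. The increments $a_i$ increase, and they satisfy
$$c\zeta T^{-1/2}\le a_i\le\zeta(\varphi_i+T^{-1/2})\le1.\tag{10}$$

For $0\le i<m$ and $w=(p,q)$, define a rectangle and a cutoff by
$$\mathcal R_i=\{a_i|\langle n_i,w\rangle|\le r_i,\ |\langle n_i^\perp,w\rangle|\le r_i\},\qquad\chi_i(w)=\chi\Big(\frac{a_i\langle n_i,w\rangle}{r_i}\Big)\chi\Big(\frac{\langle n_i^\perp,w\rangle}{r_i}\Big).$$
Consecutive frames differ by the angle $a_i\le a_{i+1}\le1$, so $2\mathcal R_{i+1}\subset\mathcal R_i$. Let
$$g(w)=q+\sum_{i<m}\chi_i(w)\langle n_{i+1}-n_i,w\rangle.$$
Then $g=p$ on $\mathcal R_{m-1}\supset[-2,2]^2$, and $g=q$ outside $2\mathcal R_0$.

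Given $w\in2\mathcal R_0$, let $i$ be the largest index with $w\in2\mathcal R_i$. In the coordinates $(w_1,w_2)$ of the frame $(n_i,n_i^\perp)$, suitably oriented, the value and derivatives of $g$ at $w$ are those of
$$w_1+\chi_i\cdot\big((\cos a_i-1)w_1+(\sin a_i)w_2\big).$$
The bracket has size at most $3a_ir_i$. Hence $\partial_1g=1+O(a_i^2)$, $\partial_2g=O(a_i)$, and $\|\nabla^2g\|\le C$. In particular, $|e_g|\le Ca_i^2$.

Also $\partial_pg=\sin\varphi_i+O(a_i)$. For small $\zeta$, (10) then gives $a_i\le C\zeta(|\partial_pg|+T^{-1/2})$. Therefore
$$|e_g|\le\frac\xi8\Big((\partial_pg)^2+\frac1T\Big).\tag{11}$$

Take $R=Cr_0/a_0\le(2T)^{C/\sqrt\xi}$. Then $g=q$ near every point with $\|w\|\ge R$. At all other points $|g|\le R$, because $g(0)=0$ and $g$ is $2$-Lipschitz.

**Step 2: the chain.** Set $F_T=w_T$ and $F_k=g(w_k,F_{k+1})$ for $k<T$. Give $w_k$ the label $k$, and take $\omega=1$.

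Write $(\alpha,\beta)=\nabla g(w_k,F_{k+1})$. Then $e_{F_k}=e_g+\beta^2e_{F_{k+1}}$ and $\beta^2=1-\alpha^2+e_g$. If $|e_{F_{k+1}}|\le E$ with $\xi/4\le E\le1$, then (11) gives
$$|e_{F_k}|\le2|e_g|+(1-\alpha^2)E\le E+\frac\xi{4T}.$$
Starting from $E=\xi/4$, we obtain $|e_{F_1}|\le\xi/2$.

If $|w_T|>R$, then $F_1=w_T$, and otherwise $|F_1|\le R$. If $|w_k|<1$ for all $k\ge t$, then $F_t=w_t$. These facts give (C2) and (C3) with $H=R$.

By (11), $|\beta|\le1+1/T$. Passing from $F_{k+1}$ to $F_k$ multiplies the two bounds in (C4) by at most this factor, and adds at most $C$ and $CR$ to them, respectively. So (C4) holds with $B=CT$.

By Lemma 1, $Q(\xi,N)\ge T$ whenever $N\ge(2T)^{C/\sqrt\xi}$. ∎
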